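\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{An Exact and Efficient Similarity Estimator\\ under Unknown Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an elliptical pair with equal scales, the similarity variable has a hyperbolic secant law centered at the Fisher transformation of the correlation. The resulting estimators are exact: the distribution of their error involves no unknown quantity. We show that exactness does not require equal scales. Two observations with unknown scales can be combined into one variable with the same hyperbolic secant law. With its help we construct an exact and unbiased estimator of a Fisher-transformed correlation from $T$ observations of a centered $n$-variate elliptical vector with arbitrary scatter matrix and generator. The variance is $\frac{n+2}{nT}+O(T^{-2})$, and no exact estimator improves on the leading term or on the order of the remainder. In two dimensions, not knowing the scales therefore costs at most a bounded number of observations. Exact intervals for differences of correlations follow.
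\end{abstract}

\noindent{\small\textit{Keywords:} Correlation, Exact Inference, Fisher Transformation, Elliptical Distributions, Tyler's Estimator}

\noindent{\small\textit{JEL Classification:} C12, C13, C14}

\section{Introduction}

The purpose of the Fisher transformation, $\phi_\rho=\frac12\log\frac{1+\rho}{1-\rho}$, is to make the correlation $\rho$ behave like a location parameter (Fisher, 1921). Ideally, an estimate of $\phi_\rho$ would equal $\phi_\rho$ plus an error with a known distribution. A single table would then give confidence intervals, and correlations from different samples could be compared without approximation. The transformed sample correlation comes close to this ideal for Gaussian data, but its error distribution changes with $\rho$ and, much more strongly, with the tails of the data.

Archakov (2026), extending a Gaussian calculation of Fisher (1919), shows that the ideal is attained throughout the centered elliptical class if the two variables have the same scale. By Theorem 1 of that paper, each observation then yields a similarity variable equal to $\phi_\rho$ plus a standard hyperbolic secant error (see Smyth (1994) for a use of this variable in Gaussian regression). If the scales differ, the variable is centered at another parameter. Archakov corrects this by estimating the scale ratio, and proves that the resulting two-stage estimator is asymptotically normal with variance $2/T$. The finite-sample guarantee does not carry over to this step.

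Other approaches leave the same gap. D\"urre and Vogel (2016) stabilize the variance of the spatial sign correlation and obtain asymptotic one- and two-sample tests. The correlation computed from the scatter estimator of Tyler (1987a,b) has a distribution that is free of the generator and the scales, but its error depends on $\rho$. The signs and ranks of Hallin and Paindaveine (2006) are distribution-free when the entire shape matrix is specified. Archakov and Hansen (2026) study the approximate finite-sample stability of a matrix version of the Fisher transformation. For Gaussian data, Tamano (2026) characterizes the polynomial functions of a covariance matrix with pivotal plug-in estimators, and shows that the Fisher transformation of the sample correlation does not give a pivot. We are not aware of an earlier estimator of $\phi_\rho$ with a fixed error distribution over all scales and all elliptical generators.

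In this paper, we construct such estimators. Our first result is that the hyperbolic secant law survives under unknown scales if the observations are used in pairs. The construction is a closed-form randomized geometric mean. It restores the finite-sample theory of Archakov (2026) with an effective sample size of $\lfloor T/2\rfloor$.

Our main result removes this loss of half the sample. In any dimension $n\geq2$, the Fisher transformation of Tyler's correlation can be perturbed by an amount of order $1/T$ so that its error distribution no longer depends on any parameter. The variance is $\frac{n+2}{nT}+O(T^{-2})$, and we prove a lower bound of the same form. For $n=2$ the lower bound holds even if the scales are known to be equal.

The proofs use several established ideas. The behavior of Cauchy variables under analytic maps is described by Letac (1977) and McCullagh (1996), and complex geometric means of Cauchy samples are studied by Akaoka et al.\ (2021). Tamano (2026) pairs Gaussian observations to obtain a pivot for the total variance. Unbiased estimation by adding imaginary noise appears in Stefanski (1989). Our saddlepoint calculation adapts the approach to M-estimators of Field (1982) and Almudevar et al.\ (2000). All proofs are in the Appendix.

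\section{A Measure of Similarity for Pairs of Observations}

We call $x_1,\dots,x_T\in\mathbb{R}^n$ an \emph{elliptical sample} if
\[
x_t=R_t\Sigma^{1/2}u_t,\qquad t=1,\dots,T,
\]
where $\Sigma$ is positive definite, the $u_t$ are independent and uniform on the unit sphere, and the radii $R_t>0$ are independent of $(u_1,\dots,u_T)$. The joint distribution of the radii is arbitrary. The parameter of interest is the correlation of the first two coordinates, $\rho=\sigma_{12}/(\sigma_1\sigma_2)$, where $\sigma_{12}=\Sigma_{12}$ and $\sigma_i^2=\Sigma_{ii}$. These two coordinates themselves form a bivariate elliptical sample. A possibly randomized estimator $\hat\gamma$ is \emph{exact} if $\hat\gamma-\phi_\rho$ has the same distribution for all elliptical samples with the given $n$ and $T$.

The similarity of two numbers is
\[
\phi_r(a,b)=\frac12\log\frac{(a+b)^2}{(a-b)^2}.
\]
Theorem 1 of Archakov (2026) states that $\phi_r(x_{1,t},x_{2,t})$ has density $\pi^{-1}\sech(\cdot-\phi_\rho)$ when $\sigma_1=\sigma_2$.

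Now consider two observations. The cross-products $x_{1,1}x_{2,2}$ and $x_{2,1}x_{1,2}$ both have scale $\sigma_1\sigma_2$, so their square roots can be compared without knowing $\sigma_1$ or $\sigma_2$. It remains to choose a sign. If $x_{1,1}x_{2,1}$ and $x_{1,2}x_{2,2}$ have the same sign, let $\varsigma\in\{-1,1\}$ be that sign. Otherwise, let $\varsigma$ be an independent standard Cauchy draw. We define the \emph{paired similarity} by
\begin{equation}\label{eq:pair}
\phi^*=\phi_r\Bigl(\sqrt{|x_{1,1}x_{2,2}|},\;\varsigma\sqrt{|x_{2,1}x_{1,2}|}\Bigr).
\end{equation}

\begin{thm}\label{thm:pair}
For every elliptical sample of size two, with arbitrary scales, $\phi^*$ has the density
\[
f(y)=\frac1\pi\sech(y-\phi_\rho).
\]
Two observations are necessary: for $n=2$ and $T=1$ there is no exact estimator.
\end{thm}

\section{The Exact Similarity Estimator}

From $k$ disjoint pairs we obtain independent variables $\phi_1^*,\dots,\phi_k^*$. They are distributed as the similarities of $k$ observations with equal scales. Their average satisfies
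\begin{equation}\label{eq:av}
\bar\gamma=\frac1k\sum_{j=1}^k\phi^*_j=\phi_\rho+\xi^\circ,\qquad
\E e^{i\lambda\xi^\circ}=\sech^k\Bigl(\frac{\pi\lambda}{2k}\Bigr).
\end{equation}
Hence an exact unbiased estimator exists for every $T\geq2$. The solution of $\sum_j\tanh(\phi_j^*-\gamma)=0$ is also exact. With $k=\lfloor T/2\rfloor$, these estimators have asymptotic variances $\pi^2/(2T)$ and $4/T$, twice the values for equal scales. To recover the lost information, we start from an efficient estimator and use $\bar\gamma$ only to correct it.

\subsection{Tyler's Estimator on the Fisher Scale}

For $T>n$, the equation
\[
\hat\Sigma=\frac nT\sum_{t=1}^T\frac{x_tx_t'}{x_t'\hat\Sigma^{-1}x_t}
\]
almost surely has a positive definite solution, unique up to a scalar factor. The solution with determinant one minimizes $\sum_t\log x_t'\Sigma^{-1}x_t$ among positive definite matrices with determinant one (Tyler, 1987a,b; Kent and Tyler, 1988). Let $\hat\phi$ be the Fisher transformation of $\hat\Sigma_{12}/(\hat\Sigma_{11}\hat\Sigma_{22})^{1/2}$.

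Put $E_1=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and $E_2=\diag(1,-1)$. After rotating the $u_t$, we may write $x_t=R_tBu_t$, where $B$ is block lower triangular with upper left block proportional to $\diag(\sigma_1,\sigma_2)e^{\phi_\rho E_1/2}$. Then $\hat\Sigma\propto BVB'$, where $V$ is Tyler's matrix of $u_1,\dots,u_T$ with $\det V=1$. Let $Z$ be the upper left $2\times2$ block of $V$, rescaled to determinant one. By rotational invariance,
\[
Z=\cosh D\cdot I_2+\sinh D\,(\cos U\cdot E_1+\sin U\cdot E_2),
\]
where $D\geq0$ and $U$ is uniform on $[0,2\pi)$ and independent of $D$. A positive definite $2\times2$ matrix with determinant one and correlation $\rho$ has off-diagonal entry $\sinh\phi_\rho$. Therefore
\begin{equation}\label{eq:rep}
\sinh\hat\phi=\cosh D\,\sinh\phi_\rho+\sinh D\,\cos U\,\cosh\phi_\rho .
\end{equation}
In particular, $|\hat\phi-\phi_\rho|\leq D$. Define
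\begin{equation}\label{eq:xi}
\xi=\log Z_{11}=\frac12\log\frac{V_{11}^2}{V_{11}V_{22}-V_{12}^2}.
\end{equation}
The distribution of $\xi$ depends only on $n$ and $T$. By \eqref{eq:rep}, the error $\hat\phi-\phi_\rho$ converges in distribution to $\xi$ as $\rho\to1$ and to $-\xi$ as $\rho\to-1$. Since $\E(\xi\mid D)=2\log\cosh(D/2)>0$, the bias has opposite signs at the two ends of the parameter range, and $\hat\phi$ is not exact.

\subsection{An Efficient Exact Estimator}

Let $W$ be the sum of two independent variables, one uniform on $[-1,1]$ and one with density $\frac{3}{8\pi}\bigl(\frac{\sin(t/4)}{t/4}\bigr)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. Write $v_n=(n+2)/n$.

\begin{thm}\label{thm:main}
For every $n\geq2$ there are positive constants $\delta$, $C$ and $T_0$, depending only on $n$, such that for every $T\geq T_0$ there is a randomized estimator $\hat\gamma$, based on the directions $x_t/|x_t|$, with the following properties under every elliptical sample.
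\begin{enumerate}
\item[(i)] It is exact and unbiased:
\[
\hat\gamma-\phi_\rho\overset{d}{=}\pm\,\xi+\frac{W}{\delta T},
\]
where the sign is chosen by a fair coin, and the sign, $\xi$ and $W$ are independent.
\item[(ii)] Its variance satisfies $\bigl|\mathbb{V}(\hat\gamma)-v_n/T\bigr|\leq C/T^2$, and $\sqrt T(\hat\gamma-\phi_\rho)\overset{d}{\to}\mathcal N(0,v_n)$.
\item[(iii)] It is close to Tyler's estimator: $\E(\hat\gamma-\hat\phi)^2\leq C/T^2$.
\end{enumerate}
\end{thm}

For $n=2$ we have $v_n=2$. Thus $\hat\gamma$ matches the asymptotic variance of Archakov's scale-equalized estimator and is exact as well. For $n>2$, the other coordinates reduce the asymptotic variance toward the Gaussian value of one. No structure is imposed on $\Sigma$, whereas the exact multivariate result of Archakov (2026) concerns equal scales and equal correlations.

We now describe the construction. The estimator is drawn from a data-dependent density $K(y)$, so its unconditional density is $\E K(y)$. We need a nonnegative $K$ that integrates to one and is unbiased for a prescribed function of $y-\phi_\rho$.

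The first ingredient removes almost all of the bias. Let
\[
L=\frac{d^2}{d\phi^2}+\tanh\phi\,\frac{d}{d\phi},
\]
and define a power series $m(\ell)$ near zero by $m(s^2+s)=\E e^{s\xi}$. The Appendix shows that the map from $F$ to $\E F(\hat\phi)$ has the expansion $m(L)$. We invert it approximately by $P(L)$, where $P$ is the Taylor polynomial of $1/m$ at zero of degree $J$.

The second ingredient removes the rest. Compute $\bar\gamma$ from the first $k=\lfloor(T-1)/2\rfloor$ pairs. For a bounded holomorphic function $f$ on the strip $\mathbb S=\{|\im\phi|<\pi/2\}$, put
\[
\U f(a)=2^{-k}\sum_{j=0}^k\binom kj f\Bigl(a+\frac{i\pi(2j-k)}{2k}\Bigr),\qquad a\in\mathbb R .
\]
The terms $j=0,k$ are nontangential boundary values, which exist for almost every $a$. Theorem \ref{thm:pair} implies that $\U f(\bar\gamma)$ is unbiased for $f(\phi_\rho)$. The remaining bias may have logarithmic singularities at $\pm i\pi/2$. We cancel them by dividing by
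\[
\varpi(\phi)=1+\frac1\pi\int_0^\phi\sech t\,dt .
\]
This factor can be restored without bias, because $\hat\varpi=1+\frac12\sign(x_{1,T}x_{2,T})$ is independent of $\bar\gamma$ and has mean $1+\pi^{-1}\arcsin\rho=\varpi(\phi_\rho)$ (Sheppard, 1899).

For small constants $0<\delta<\delta_1$, set $J=\lfloor\delta_1T\rfloor$, $\Lambda=\delta T$ and $\varepsilon=e^{-\delta_1T/2}$. Let $q$ be the density of $W/\Lambda$. Let $g$ and $g^\circ$ be the densities of the independent sums $\xi+W/\Lambda$ and $\xi^\circ+W/\Lambda$. Define the nonrandom functions
\[
F_y(\phi)=g(y-\phi)-\varepsilon g^\circ(y-\phi),\qquad
e_y(\phi)=F_y(\phi)-\E_\phi\bigl[(P(L)F_y)(\hat\phi)\bigr],
\]
where $\E_\phi$ is computed from \eqref{eq:rep} with $\phi_\rho=\phi$, and $e_y$ is continued analytically to $\mathbb S$. Then
\begin{equation}\label{eq:K}
K(y)=(P(L)F_y)(\hat\phi)+\hat\varpi\cdot\U(e_y/\varpi)(\bar\gamma)+\varepsilon\,q(y-\bar\gamma).
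\end{equation}
The three expectations add up to $g(y-\phi_\rho)$. The main work is to prove that $K\geq0$. We show that the first term lies between $\frac12q(y-\hat\phi)$ and $\frac32q(y-\hat\phi)$, and that the third term dominates the second.

With probability $\frac12$, let $\hat\gamma$ be a draw from $K$. Otherwise, change the sign of the second coordinate of every observation, draw from the resulting $K$, and let $\hat\gamma$ be the negative of the draw.

\subsection{A Lower Bound for Exact Estimators}

The variance in Theorem \ref{thm:main} cannot be reduced beyond the constant in its second-order term, even by using the lengths of the observations. The term of order $T^{-2}$ is a curvature effect of the kind studied by Efron (1975).

\begin{prop}\label{prop:low}
Every exact estimator $\tilde\gamma$ satisfies $\E(\tilde\gamma-\phi_\rho)^2\geq v_n/T$. There are positive constants $c$ and $T_1$, depending only on $n$, such that for $T\geq T_1$ every exact estimator satisfies
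\[
\E(\tilde\gamma-\phi_\rho)^2\geq\frac{v_n}{T}+\frac{c}{T^2}
\qquad\text{and}\qquad
\sup_{\rho}\E(\tilde\gamma-\hat\phi)^2\geq\frac c{T^2}.
\]
For $n=2$, it suffices that $\tilde\gamma$ be exact over samples with $\sigma_1=\sigma_2$.
\end{prop}

For $n=2$, the best exact estimator that knows the scales thus has variance at least $2/T$. By Theorem \ref{thm:main}, there is a constant $N$ such that $\hat\gamma$ does at least as well with $T+N$ observations, for every $T$.

\section{Applications to Exact Inference}

An exact interval for a single correlation can already be obtained by inverting the distribution of $\hat\phi$ in \eqref{eq:rep}. That argument does not give exact coverage for a comparison of correlations, where their common level is a nuisance parameter. Let $\hat\gamma_A$ and $\hat\gamma_B$ be computed by \eqref{eq:av} or Theorem \ref{thm:main} from independent samples, which may differ in size, dimension, scales and generator. Then
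\[
(\hat\gamma_A-\hat\gamma_B)-(\phi_{\rho_A}-\phi_{\rho_B})
\]
has a known continuous distribution. Its quantiles give intervals for $\phi_{\rho_A}-\phi_{\rho_B}$ with exact coverage, and tests of $\rho_A=\rho_B$ whose rejection probability equals the nominal level throughout the null hypothesis. The same holds for contrasts among several samples.

Theorem \ref{thm:pair} requires a common scatter matrix only within a pair. If $\rho$ is constant and the two scales change from pair to pair along arbitrary nonrandom paths, the $\phi_j^*$ are still independent and identically distributed. Any statistic that is invariant to a common shift, such as the CUSUM statistic $\max_i|\sum_{j\leq i}(\phi_j^*-\bar\gamma)|$, then has a null distribution that depends only on $k$.

External randomization can be avoided. The ratios $h_t=x_{2,t}/x_{1,t}$ are independent Cauchy variables with common location and scale, so $(h_1-h_2)/(h_1-h_3)$ has a fixed continuous distribution. Its probability integral transform is uniform and can drive all the draws for the other $T-3$ observations. This gives nonrandomized exact estimators for $T\geq5$, and the variance $v_n/T+O(T^{-2})$ is preserved.

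Finally, suppose that the observations are independent and identically distributed with an unknown center. The differences $x_{2j}-x_{2j-1}$ form an elliptical sample with the same $\Sigma$. Theorem \ref{thm:main} then gives an exact estimator with variance $2v_n/T+O(T^{-2})$. We do not claim that this last variance is optimal.

\section{Conclusion}

The Fisher-transformed correlation can be estimated with a fixed error distribution over the whole centered elliptical class, with no assumption on the scales. A closed-form estimator does this for every $T\geq2$. The smallest variance among exact estimators exceeds $\frac{n+2}{nT}$ by a quantity of order exactly $T^{-2}$.

We have not computed numerical values of $\delta$ and $T_0$, and those implied by our proof are likely to be conservative. The paired estimators involve no such constants and can be used directly. A practical version of the efficient estimator, the best second-order constant, and the optimal variance under an unknown center are left open.

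\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Akaoka, Y., Okamura, K., and Otobe, Y. (2021). Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution. arXiv:2104.06110.

Almudevar, A., Field, C., and Robinson, J. (2000). The density of multivariate M-estimates. \emph{Ann. Statist.}, 28:275--297.

Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.

Archakov, I. and Hansen, P. R. (2026). The generalized Fisher transformation: Finite-sample properties and inference. arXiv:2606.13864.

D\"urre, A. and Vogel, D. (2016). Asymptotics of the two-stage spatial sign correlation. \emph{J. Multivariate Anal.}, 144:54--67.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3:1189--1242.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. \emph{Ann. Statist.}, 10:672--689.

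Fisher, R. A. (1919). The genesis of twins. \emph{Genetics}, 4:489--499.

Fisher, R. A. (1921). On the ``probable error'' of a coefficient of correlation deduced from a small sample. \emph{Metron}, 1:3--32.

Hallin, M. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape I. \emph{Ann. Statist.}, 34:2707--2756.

Helgason, S. (1984). \emph{Groups and Geometric Analysis}. Academic Press.

Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. \emph{J. Appl. Statist.}, 15:247--254.

Letac, G. (1977). Which functions preserve Cauchy laws? \emph{Proc. Amer. Math. Soc.}, 67:277--286.

McCullagh, P. (1996). M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24:787--808.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Phil. Trans. R. Soc. A}, 192:101--167.

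Smyth, G. K. (1994). A note on modelling cross correlations: Hyperbolic secant regression. \emph{Biometrika}, 81:396--402.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358.

Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.

Tyler, D. E. (1987a). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15:234--251.

Tyler, D. E. (1987b). Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika}, 74:579--589.\par}

\appendix
\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

Positive constants $c$ and $C$ depend only on $n$ and may change from line to line. In particular, they do not depend on $\delta$ or $\delta_1$. The lemmas are stated for $T$ sufficiently large. The space of symmetric $n\times n$ matrices with zero trace is $\mathcal S_0$. It has dimension $d$, bilinear form $\langle A,B\rangle=\operatorname{tr}AB$ and Frobenius norm $|\cdot|$. For $u$ uniform on the sphere and $\theta\in\mathcal S_0$,
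\begin{equation}\label{eq:sph}
\E uu'=\frac{I_n}{n},\qquad \E\bigl[(u'\theta u)uu'\bigr]=\frac{2\theta}{n(n+2)}.
\end{equation}

We identify the positive definite $2\times2$ matrices of determinant one with the hyperbolic upper half-plane $\mathbb H$ through
\[
Y=\frac1{\im w}\begin{pmatrix}1&\re w\\ \re w&|w|^2\end{pmatrix}.
\]
The maps $Y\mapsto BYB'$ with $\det B=1$ are isometries. Given $D$, the point $Z$ is uniform on the circle of radius $D$ around $I_2$. The Laplacian $\Delta$ of $\mathbb H$ is $(\im w)^2$ times the Euclidean one. It commutes with the operator $M_r$ of averaging over circles of radius $r$ (Helgason, 1984). Both operators preserve the functions of $\phi=\operatorname{arsinh}Y_{12}$. On such functions $\Delta=L$ and
\begin{equation}\label{eq:M}
M_rF(\phi)=\frac1\pi\int_0^\pi F\bigl(\operatorname{arsinh}(\cosh r\sinh\phi+\sinh r\cos t\cosh\phi)\bigr)dt .
\end{equation}
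Thus \eqref{eq:rep} says that $\E_\phi F(\hat\phi)=\E M_DF(\phi)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:pair}.}
Let $\mathcal C(w)$ be the Cauchy law with location $\re w$ and scale $\im w$. By the Poisson formula, if $h\sim\mathcal C(w)$, then $\E f(h)=f(w)$ for every bounded holomorphic $f$ on the upper half-plane that is continuous up to $\mathbb R$.

Write $\rho=\cos\alpha$ with $0<\alpha<\pi$, and $b=\sigma_2/\sigma_1$. By the Cholesky decomposition, $h_t=x_{2,t}/x_{1,t}$ is distributed as $b(\rho+\sqrt{1-\rho^2}\,u_2/u_1)$. Hence $h_1\sim\mathcal C(be^{i\alpha})$. Interchanging the coordinates gives $1/h_2\sim\mathcal C(b^{-1}e^{i\alpha})$.

The ratio of the two arguments in \eqref{eq:pair} is $h^*=\varsigma\sqrt{|h_1/h_2|}$. Take square roots in the closed first quadrant. Then $\sqrt{h_1}\sqrt{1/h_2}$ equals $h^*$ if $h_1$ and $h_2$ have the same sign, and equals $i\sqrt{|h_1/h_2|}$ otherwise. In both cases, for $\lambda>0$,
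\[
\E\bigl(e^{i\lambda h^*}\mid h_1,h_2\bigr)=\exp\bigl(i\lambda\sqrt{h_1}\sqrt{1/h_2}\bigr).
\]
The function $\exp(i\lambda\sqrt{w_1}\sqrt{w_2})$ is bounded by one when $w_1$ and $w_2$ lie in the closed upper half-plane. Applying the Poisson formula in each variable gives
\[
\E e^{i\lambda h^*}=\exp\bigl(i\lambda\sqrt{be^{i\alpha}}\sqrt{b^{-1}e^{i\alpha}}\bigr)=\exp(i\lambda e^{i\alpha}).
\]
So $h^*\sim\mathcal C(e^{i\alpha})$, and $(1+h^*)/(1-h^*)$ is Cauchy with parameter $(1+e^{i\alpha})/(1-e^{i\alpha})=ie^{\phi_\rho}$. Therefore $\phi^*-\phi_\rho$ is the logarithm of the absolute value of a standard Cauchy variable, which has density $\pi^{-1}\sech$.

For the second claim, suppose that $\tilde\gamma$ is exact for $n=2$ and $T=1$, with error distribution function $G$. Let $x$ have density proportional to $(1+x'Y^{-1}x)^{-1-\nu/2}$, with $0<\nu\leq1$, and put $u=x/|x|$. The likelihood ratio of $Y$ against $I_2$ is bounded uniformly in $x$ and $\nu$. As $\nu\to0$, we have $|x|\to\infty$ in probability. The difference between this ratio and $(u'Y^{-1}u)^{-1}=\im w/|u_2-wu_1|^2$ therefore tends to zero in mean. Hence
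\[
G(y-\phi_\rho)=\lim_{\nu\to0}\E_{I_2,\nu}\Bigl[1_{\{\tilde\gamma\leq y\}}\frac{\im w}{|u_2-wu_1|^2}\Bigr].
\]
This is a limit of harmonic functions of $w$ with values in $[0,1]$, so it is harmonic. It depends only on $\alpha=\arg w$, so it is affine in $\alpha$. Its limits at $\alpha=0$ and $\alpha=\pi$ are $0$ and $1$. Thus $G(y-\phi_\rho)=\alpha/\pi$ for every $y$, which is impossible. $\square$

\begin{lem}\label{lem:tail}
We have $|\xi|\leq D\leq|\log V|$, and $\Pb(|\log V|\geq r)\leq Ce^{-cT\min(r^2,r)}$ for all $r>0$.
\end{lem}

\begin{proof}
The eigenvalues of $Z$ are $e^{\pm D}$, and its condition number is at most that of $V$. This gives the first claim.

The matrix $\log V$ minimizes $Q(\theta)=T^{-1}\sum_t\log u_t'e^{-\theta}u_t$ over $\mathcal S_0$. The function $Q$ is convex along rays from the origin, and $Q(0)=0$. So $|\log V|\geq r$ implies that $Q(\theta)\leq0$ for some $\theta$ with $|\theta|=r$.

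Uniformly in $u$,
\[
\log u'e^{-\theta}u=-u'\theta u+\tfrac12\bigl(u'\theta^2u-(u'\theta u)^2\bigr)+O(|\theta|^3).
\]
By \eqref{eq:sph}, the linear term has mean zero and the quadratic term has mean $|\theta|^2/(2n+4)$. By Hoeffding's inequality, outside an event of probability $Ce^{-cT}$ we have $Q(\theta)\geq c|\theta|^2-|\nabla Q(0)||\theta|$ on a fixed small ball. The same inequality gives $\Pb(|\nabla Q(0)|\geq cr)\leq Ce^{-cTr^2}$. This proves the bound for small $r$ and, after decreasing $c$, on any bounded range.

Now let $|\theta|=r$ be large. The matrix $-\theta$ has an eigenvalue of at least $r/n$, with unit eigenvector $a$, so $Q(\theta)\geq r/n+T^{-1}\sum_t\log(a'u_t)^2$. Markov's inequality gives
\[
\Pb(Q(\theta)\leq1)\leq\bigl(e^{(1-r/n)/4}\,\E|a'u|^{-1/2}\bigr)^T\leq e^{-Tr/(8n)}.
\]
On the ball of radius $r$, the function $Q$ has Lipschitz constant at most $e^{2r}$. The sphere of radius $r$ has an $e^{-2r}$-net with at most $e^{Cr}$ points. A union bound completes the proof.
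\end{proof}

The next lemma shows that the moment generating function of $\xi$ has no zeros in a complex disc with radius proportional to $T$. This is what allows a correction of size $1/T$.

\begin{lem}\label{lem:saddle}
There are $z_0>0$ and functions $\kappa$ and $\beta$, holomorphic on $|z|\leq z_0$, such that $\kappa(z)=v_nz^2/2+O(z^3)$, $\beta$ has no zeros, and
\[
e^{-T\kappa(z)}\,\E e^{zT\xi}\to\beta(z)\quad\text{uniformly on }|z|\leq z_0 .
\]
Consequently, $\E\xi^2=v_n/T+O(T^{-2})$ and $\sqrt T\xi\overset d\to\mathcal N(0,v_n)$.
\end{lem}

\begin{proof}
\textit{[The estimating equation]} Write $V\propto(I_n-\hat\theta)^{-2}$, with $\hat\theta\in\mathcal S_0$ and $I_n-\hat\theta$ positive definite. Then $\xi=\xi(\hat\theta)$ for an analytic function $\xi(\theta)=\theta_{11}-\theta_{22}+O(|\theta|^2)$. Put
\[
\tilde u=\frac{(I_n-\theta)u}{|(I_n-\theta)u|},\qquad
\psi(u,\theta)=\tilde u\tilde u'-\frac{I_n}n,\qquad
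\Psi(\theta)=\frac1T\sum_t\psi(u_t,\theta).
\]
Among the $\theta\in\mathcal S_0$ with $I_n-\theta$ positive definite, $\hat\theta$ is the only zero of $\Psi$.

For $\tau\in\mathcal S_0$, let $S$ be the symmetric trace-free part of $\tau(I_n-\hat\theta)^{-1}$. Differentiating and using $\Psi(\hat\theta)=0$ gives
\[
-\partial\Psi(\hat\theta)\tau=\frac{2S}n-\frac2T\sum_t(\tilde u_t'S\tilde u_t)\tilde u_t\tilde u_t' .
\]
The right side is a self-adjoint linear function of $S$, with quadratic form $\frac2T\sum_t(|S\tilde u_t|^2-(\tilde u_t'S\tilde u_t)^2)$. This form vanishes only if every $\tilde u_t$ is an eigenvector of $S$. For $T>n$ points in general position, that forces $S=0$. The map $\tau\mapsto S$ is close to the identity when $\hat\theta$ is small. Hence $\det(-\partial\Psi(\hat\theta))>0$ almost surely on $\{|\hat\theta|\leq r_0\}$, for a small constant $r_0$.

\textit{[An integral formula]} Let $f$ be continuous and supported in $|\theta|\leq r_0$. Let $\varphi_\eta$ be the centered Gaussian density on $\mathcal S_0$ with covariance $\eta^2I$. A change of variables near $\hat\theta$ gives, almost surely,
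\[
f(\hat\theta)=\lim_{\eta\to0}\int f(\theta)\,e^{nT\langle\theta,\Psi(\theta)\rangle}\det(-\partial\Psi(\theta))\,\varphi_\eta(\Psi(\theta))\,d\theta .
\]
The exponential factor equals one at $\hat\theta$. It is inserted to make the saddlepoint below a strict maximum. Since $\Psi$ is rational, B\'ezout's theorem bounds the number of nondegenerate solutions of $\Psi(\theta)=y$ in terms of $n$ and $T$. By the area formula, the integrals are then bounded uniformly in $\eta$ and in the data, so we may take expectations under the limit.

For $X\in\mathcal S_0$, define $\chi(X,\theta)=\E\exp\langle iX+n\theta,\psi(u,\theta)\rangle$. Expand the determinant linearly in each of its $d$ columns. Each term involves at most $d$ observations, so
\[
\E\bigl[\det(-\partial\Psi(\theta))\,e^{T\langle iX+n\theta,\Psi(\theta)\rangle}\bigr]=\chi(X,\theta)^{T-d}\,b_T(X,\theta).
\]
Here $b_T$ is a convex combination of finitely many fixed functions, one for each pattern of coincidences among $d$ indices. These functions are bounded for real $X$ and $|\theta|\leq r_0$, and holomorphic near the origin. The weight of the pattern with distinct indices tends to one. Hence $b_T\to b$ uniformly, with $b(0,0)=\det(-\partial_\theta\E\psi(u,0))$. By \eqref{eq:sph}, $\E\psi(u,\theta)=-2\theta/(n+2)+O(|\theta|^2)$, so $b(0,0)\neq0$.

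We also have $|\chi(X,\theta)|\leq C|X|^{-1/2}$. Indeed, $\tilde u$ has a smooth density on the sphere, uniformly in $|\theta|\leq r_0$. Use polar coordinates $(\varrho,t)$ in the plane of the two extreme eigenvectors of $X$. The phase $\tilde u'X\tilde u$ equals a term free of $t$ plus $a\varrho^2\cos2t$, with $a\geq c|X|$. Van der Corput's lemma bounds the integral over $t$ by $C|X|^{-1/2}\varrho^{-1}$, and $\varrho^{-1}$ is integrable on the sphere. Fourier inversion of $\varphi_\eta$ and dominated convergence now give
\begin{equation}\label{eq:KR}
\E f(\hat\theta)=\Bigl(\frac T{2\pi}\Bigr)^d\iint f(\theta)\,\chi(X,\theta)^{T-d}\,b_T(X,\theta)\,dX\,d\theta .
\end{equation}

\textit{[The saddlepoint]} By \eqref{eq:sph}, up to terms of third order,
\[
\log\chi=-\frac{2\langle iX+n\theta,\theta\rangle}{n+2}+\frac{\langle iX+n\theta,iX+n\theta\rangle}{n(n+2)}
=-\frac{|X|^2}{n(n+2)}-\frac{|\theta|^2}{v_n}.
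\]
For $X\neq0$, the variable $u'Xu$ has a continuous law, so $|\chi(X,0)|<1$. In view of the decay in $X$, we can decrease $r_0$ so that, on $|\theta|\leq r_0$, the supremum of $|\chi|$ outside any neighborhood of the origin is less than one.

In \eqref{eq:KR}, take $f(\theta)$ to be $e^{zT\xi(\theta)}$ times a continuous cutoff equal to one near zero. By Lemma \ref{lem:tail} and the Cauchy--Schwarz inequality, the cutoff changes $\E e^{zT\xi}$ by $O(e^{-cT+C|z|T})$ for small $|z|$. Restricting the integral to a small fixed cube $\mathcal Q\subset\mathbb R^{2d}$ around the origin causes an error of the same form.

Put $\Phi_z=\log\chi+z\xi$. By the implicit function theorem, $\Phi_z$ has a complex critical point $\zeta_z=O(z)$, holomorphic in $z$. Let $\kappa(z)=\Phi_z(\zeta_z)$. Since $|\nabla\xi(0)|^2=2$, the quadratic expansion gives $\kappa(z)=v_nz^2/2+O(z^3)$. By Cauchy's theorem, we may replace $\mathcal Q$ by $\mathcal Q+\zeta_z$. The connecting pieces lie within $O(|z|)$ of $\partial\mathcal Q$, where $\re\Phi_z\leq-c$, so they contribute $O(e^{-cT})$.

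If $\mathcal Q$ and $z_0$ are small, the Hessian $\Phi_z''$ on $\mathcal Q+\zeta_z$ is close to the negative definite matrix $\Phi_0''(0)$. Hence $\re[\Phi_z(\zeta_z+x)-\kappa(z)]\leq-c|x|^2$ for $x\in\mathcal Q$. Substitute $x=y/\sqrt T$. By dominated convergence, the main term divided by $e^{T\kappa(z)}$ converges, uniformly in $z$, to
\[
\beta(z)=\chi(\zeta_z)^{-d}\,b(\zeta_z)\det\bigl(-\Phi_z''(\zeta_z)\bigr)^{-1/2}\neq0 .
\]
For small $z_0$, all the errors remain exponentially small after this division.

Finally, Cauchy's estimate shows that the second derivative of $e^{-T\kappa(z)}\E e^{zT\xi}$ at zero is bounded. It equals $T^2\E\xi^2-Tv_n$. Taking $z=it/\sqrt T$ and using $\beta(0)=1$ gives the normal limit.
\end{proof}

We next relate $m$ to $M_r$ through a mean-value expansion of Pizzetti type. For smooth $f$ on $\mathbb H$, the divergence theorem gives $\partial_r(\sinh r\,\partial_rM_rf)=\sinh r\,M_r\Delta f$. Hence
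\[
M_rf=f+\int_0^r\!\!\int_0^t\frac{\sinh s}{\sinh t}\,M_s\Delta f\,ds\,dt .
\]
Iterating, we obtain for $j\geq1$
\begin{equation}\label{eq:piz}
M_rf=\sum_{i<j}a_i(r)\Delta^if+\int_0^rM_s\Delta^jf\;\pi_{j,r}(ds),
\end{equation}
where $a_0=1$ and $\pi_{j,r}$ is a positive measure of mass $a_j(r)\leq r^{2j}/(2j)!$. Lemma \ref{lem:tail} gives $\E e^{6D}\leq C$ and $\E[D^{2j}e^{6D}]\leq(Cj/T)^j+(Cj/T)^{2j}$. Therefore
\begin{equation}\label{eq:aj}
\E\bigl[a_j(D)e^{6D}\bigr]\leq\frac{(C/T)^j}{j!}+\Bigl(\frac CT\Bigr)^{2j},\qquad j\geq1 .
\end{equation}
For $j\leq T$, the second term can be absorbed in the first. The function $Y_{11}^s=(\im w)^{-s}$ is an eigenfunction of $\Delta$ with eigenvalue $s^2+s$. Applying \eqref{eq:piz} to it at $I_2$ shows that
\[
m(\ell)=\sum_{j\geq0}\E[a_j(D)]\,\ell^j .
\]
By \eqref{eq:aj}, the series converges for $|\ell|\leq cT^2$, where $|m(\ell)|\leq e^{C|\ell|/T}$. The identity $m(s^2+s)=\E e^{s\xi}$ holds for $|s|\leq cT$.

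\begin{lem}\label{lem:P}
There are constants $c_0,c_1>0$ such that, if $1\leq J\leq c_0T$, the coefficients of $P(\ell)=\sum_{j\leq J}p_j\ell^j$ satisfy $p_0=1$ and $|p_j|\leq(C/T)^j/j!$. Moreover, for $|\ell|\leq c_1JT$ and $1\leq j\leq J$,
\[
|m(\ell)P(\ell)-1|\leq e^{-J},\qquad \Bigl|m(\ell)\frac{P^{(j)}(\ell)}{j!}\Bigr|\leq\Bigl(\frac C{jT}\Bigr)^j .
\]
\end{lem}

\begin{proof}
Every $\ell$ equals $s^2+s$ for some $|s|\leq1+\sqrt{|\ell|}$. By Lemma \ref{lem:saddle}, $m$ therefore has no zeros on $|\ell|\leq2c_0T^2$ if $c_0$ is small. On this disc, $\log m$ is holomorphic, vanishes at zero, and has real part at most $CT$. The Borel--Carath\'eodory and Cauchy inequalities give a constant $C_0$ with
\begin{equation}\label{eq:logm}
|(\log m)'(\ell)|\leq C_0/T\qquad\text{for }|\ell|\leq c_0T^2 .
\end{equation}
In particular, $|m(\ell)|^{\pm1}\leq e^{C_0|\ell|/T}$ there. Cauchy's estimate on $|\ell|=jT$ gives $|p_j|\leq e^{C_0j}(jT)^{-j}$.

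Put $2c_1=e^{-2C_0-1}$. Bound the Taylor remainder of $1/m$ by using the circle $|\ell|=JT$. For $|\ell|\leq2c_1JT$, this yields
\[
|m(\ell)P(\ell)-1|\leq e^{2C_0J}\frac{(2c_1)^{J+1}}{1-2c_1}\leq e^{-J}.
\]
If $|\ell|\leq c_1JT$ and $|\ell'-\ell|=c_1jT$, then $|m(\ell)P(\ell')|\leq2|m(\ell)/m(\ell')|\leq2e^{C_0c_1j}$ by \eqref{eq:logm}. Cauchy's estimate on this circle gives the last claim.
\end{proof}

Put $\omega(t)=(1+|t|)^{-4}$, so that $\omega(a+t)\leq(1+|t|)^4\omega(a)$. For fixed $y\in\mathbb R$ and $f$ holomorphic on $|\im\phi|<b$, define
\[
\|f\|_b=\sup_{|\im\phi|<b}\frac{|f(\phi)|}{\omega(y-\re\phi)} .
\]
All bounds below are uniform in $y$. The function $\tanh$ is bounded on $|\im\phi|\leq\pi/3$. Applying Cauchy's estimate $j$ times, and narrowing the strip by $\pi/(12j)$ each time, gives
\begin{equation}\label{eq:Lj}
\|L^jf\|_{\pi/4}\leq(Cj^2)^j\|f\|_{\pi/3}.
\end{equation}

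\begin{lem}\label{lem:cont}
If $0<b\leq\pi/2$ and $\|f\|_b<\infty$, then $M_rf$ extends holomorphically to $|\im\phi|<b$, and $\|M_rf/\varpi\|_b\leq Ce^{6r}\|f\|_b$.
\end{lem}

\begin{proof}
In \eqref{eq:M}, write the argument of the function as $\phi+s-t$, with $s\in[0,r]$ and $t=r-s$. We have
\begin{align*}
\sinh(\phi+r)-\sinh(\phi+s-t)&=2\cosh(\phi+s)\sinh t,\\
\sinh(\phi+s-t)-\sinh(\phi-r)&=2\cosh(\phi-t)\sinh s .
\end{align*}
The change of variables therefore gives
\[
M_rf(\phi)=\frac1\pi\int_0^rf(\phi+s-t)\,\frac{\cosh(\phi+s-t)}{\sqrt{\cosh(\phi+s)}\sqrt{\cosh(\phi-t)}}\,\frac{ds}{\sqrt{\sinh s\,\sinh t}} .
\]
Since $\re\cosh>0$ on $\mathbb S$, principal square roots make this expression holomorphic in $\phi$.

By symmetry, we may assume that $\im\phi\geq0$. Put $\zeta=\phi-i\pi/2$. For real $a$ we have $|\tanh(\phi+a)|\leq C(1+|\zeta+a|^{-1})$. The addition formula for $\cosh$ then yields
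\[
\Bigl|\frac{\cosh(\phi+s-t)}{\cosh(\phi+s)}\Bigr|\leq Ce^{2t}\Bigl(1+\frac t{|\zeta+s|}\Bigr),\qquad
\Bigl|\frac{\cosh(\phi+s-t)}{\cosh(\phi-t)}\Bigr|\leq Ce^{2s}\Bigl(1+\frac s{|\zeta-t|}\Bigr).
\]
So the weight multiplying $f$ has modulus at most
\[
Ce^r\bigl(s^{-1/2}+|\zeta-t|^{-1/2}\bigr)\bigl(t^{-1/2}+|\zeta+s|^{-1/2}\bigr).
\]
Each of the four products has the form $|s-z_1|^{-1/2}|s-z_2|^{-1/2}$, where $\eta=|z_1-z_2|$ equals $r$ or $|\zeta|$. Where $z_i$ is the nearer of the two points, the product is at most $x^{-1/2}\max(x,\eta/2)^{-1/2}$ with $x=|s-\re z_i|$. Its integral over $[0,r]$ is thus at most $C(1+\log^+(r/\eta))$. As $|s-t|\leq r$, we obtain
\[
|M_rf(\phi)|\leq Ce^{6r}\bigl(1+\log^+|\zeta|^{-1}\bigr)\,\omega(y-\re\phi)\,\|f\|_b .
\]
Finally, $\varpi(\phi)=\frac12+\frac2\pi\arctan e^\phi$ has real part greater than $\frac12$ on $\mathbb S$, and $\varpi'$ has a simple pole at $i\pi/2$. Hence $|\varpi(\phi)|\geq c(1+\log^+|\zeta|^{-1})$.
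\end{proof}

The bound \eqref{eq:Lj} is not available near the edges of $\mathbb S$. There we move the derivatives onto the likelihood.

\begin{lem}\label{lem:H}
For $0\leq j\leq T$ there are functions $H_j$ of $u_1,\dots,u_T$, with $|H_j|\leq(CT)^{2j}$, such that
\[
\E_\phi\bigl[(L^jF)(\hat\phi)\bigr]=\E\bigl[H_j\,M_DF(\phi)\bigr]
\]
for all real $\phi$ and all smooth $F$ that are bounded together with each of their derivatives.
\end{lem}

\begin{proof}
Under the scatter matrix $\diag(Y,I_{n-2})$, with $Y\in\mathbb H$, the directions have likelihood
\[
\mathcal L(Y)=\prod_t\bigl(u_t'\diag(Y^{-1},I_{n-2})u_t\bigr)^{-n/2}
\]
relative to the uniform law. The normalized block of Tyler's matrix is then distributed as $Y^{1/2}ZY^{1/2}$. Hence $\E M_Df(Y)=\E[f(Z)\mathcal L(Y)]$ for bounded $f$ on $\mathbb H$. If $f$ is smooth and each $\Delta^if$ is bounded, applying $\Delta^j$ at $Y=I_2$ gives
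\[
\E M_D\Delta^jf(I_2)=\E[f(Z)H_j],\qquad H_j=\Delta^j\mathcal L(I_2).
\]
A common rotation of the first two coordinates of the $u_t$ leaves $H_j$ and $D$ unchanged and rotates $Z$ around $I_2$. The right side therefore equals $\E[H_jM_Df(I_2)]$. The stated identity follows by taking $f(Y)=F(\operatorname{arsinh}(BYB)_{12})$ with $B=e^{\phi E_1/2}$.

As a function of the two coordinates $(\re w,\im w)$, $\mathcal L$ extends holomorphically to the polydisc of radius $\varrho\leq c$ around $(0,1)$, where $|\mathcal L|\leq e^{CT\varrho}$. Applying Cauchy's estimate in $j$ steps gives $|H_j|\leq(Cj^2/\varrho^2)^je^{CT\varrho}$. Take $\varrho=cj/T$.
\end{proof}

\begin{lem}\label{lem:U}
If $f$ is bounded and holomorphic on $\mathbb S$, then $\E\,\U f(\bar\gamma)=f(\phi_\rho)$.
\end{lem}

\begin{proof}
The harmonic measure of $\mathbb S$ at $\phi_\rho$ has density $(2\pi)^{-1}\sech(a-\phi_\rho)$ on each boundary line. By Theorem \ref{thm:pair}, this is the law of $\phi_j^*\pm i\pi/2$ with an independent fair sign. Let $\zeta$ be the average of these $k$ independent variables. For $0<\tau<1$, the Poisson formula in each variable gives $\E f(\tau\zeta)=f(\tau\phi_\rho)$. Let $\tau\uparrow1$. Since $\re\zeta=\bar\gamma$ has a density, Fatou's theorem on nontangential limits and dominated convergence give $\E f(\zeta)=f(\phi_\rho)$. Averaging over the signs proves the claim.
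\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We choose $\delta_1\leq\min(c_0,1/32)$ small, then $\delta\leq\delta_1/8$ small, and then $T_0$ large.

The density of $W$ lies between $c\,\omega$ and $C\omega$. It extends to an entire function bounded by $Ce^{|b|}\omega(a)$ at $a+ib$. Thus, for $\Lambda\geq1$,
\begin{equation}\label{eq:q}
q(t)\geq c\Lambda\,\omega(\Lambda t)\geq c\Lambda^{-3}\omega(t),\qquad |q(a+ib)|\leq C\Lambda e^{\Lambda|b|}\omega(\Lambda a).
\end{equation}
The fourth moments of $\xi$ and $\xi^\circ$ are bounded in $T$. It follows that
\begin{equation}\label{eq:F}
\|g(y-\cdot)\|_{\pi/2}+\|g^\circ(y-\cdot)\|_{\pi/2}+\|F_y\|_{\pi/2}\leq Ce^{2\Lambda}.
\end{equation}

\textit{[The first term of $K$]} Put $\ell_\lambda=i\lambda(i\lambda+1)$, so that $\E e^{i\lambda\xi}=m(\ell_\lambda)$. If $\hat q$ is the characteristic function of $W/\Lambda$, then
\[
g(y-\phi)=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}\hat q(\lambda)\,m(\ell_\lambda)\,e^{i\lambda(\phi-y)}d\lambda .
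\]
We have $L(e^{i\lambda\phi}f)=e^{i\lambda\phi}(\ell_\lambda+N_\lambda)f$, where
\[
N_\lambda=\frac{d^2}{d\phi^2}+(2i\lambda+\tanh\phi)\frac d{d\phi}+i\lambda(\tanh\phi-1).
\]
Applying $P(L)$ to $g(y-\cdot)$ therefore replaces $m(\ell_\lambda)$ in the integral by
\[
A(\lambda,\phi)=m(\ell_\lambda)\sum_{j=0}^J\frac{P^{(j)}(\ell_\lambda)}{j!}\,(N_\lambda^j1)(\phi).
\]
Cauchy's estimate in $j$ steps, as in \eqref{eq:Lj}, gives $|N_\lambda^j1|\leq(Cj(j+|\lambda|))^j$ on the real line, for every complex $\lambda$. If $\delta$ is small relative to $\delta_1$, then $|\ell_\lambda|\leq c_1JT$ on the complex disc $|\lambda|\leq3\Lambda$. On this disc, Lemma \ref{lem:P} gives
\[
|A(\lambda,\phi)-1|\leq e^{-J}+\sum_{j=1}^J\Bigl(\frac{C(j+3\Lambda)}T\Bigr)^j
\leq e^{-J}+\sum_{j\geq1}\frac{C(j+3\Lambda)}T\,2^{1-j}\leq C\delta ,
\]
provided that $C(\delta_1+3\delta)\leq\frac12$ and $T$ is large.

Since $A$ is holomorphic in $\lambda$, the $j$-th $\lambda$-derivative of $A-1$ is at most $C\delta\Lambda^{-j}$ on $[-2\Lambda,2\Lambda]$, for $j\leq4$. Fix a smooth $\vartheta$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $\mu_\phi$ be the inverse Fourier transform of $\vartheta(\lambda/\Lambda)(A(\lambda,\phi)-1)$. Four integrations by parts give $|\mu_\phi(t)|\leq C\delta\Lambda\,\omega(\Lambda t)$. Using $\omega*\omega\leq C\omega$ and \eqref{eq:q}, we find
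\[
\bigl|[P(L)g(y-\cdot)](\phi)-q(y-\phi)\bigr|=|(q*\mu_\phi)(y-\phi)|\leq C\delta\,q(y-\phi)\leq\tfrac14q(y-\phi)
\]
for small $\delta$. Next, \eqref{eq:Lj}, \eqref{eq:F} and Lemma \ref{lem:P} give
\[
\varepsilon\|P(L)g^\circ(y-\cdot)\|_{\pi/4}\leq C\varepsilon e^{2\Lambda}\Bigl[1+\sum_{j=1}^J\Bigl(\frac{Cj}T\Bigr)^j\Bigr]\leq Ce^{-\delta_1T/4}.
\]
By \eqref{eq:q}, this part of $P(L)F_y$ is also at most $\frac14q(y-\phi)$ in modulus for large $T$. Hence, for all real $y$ and $\phi$,
\begin{equation}\label{eq:first}
\tfrac12q(y-\phi)\leq(P(L)F_y)(\phi)\leq\tfrac32q(y-\phi).
\end{equation}

\textit{[The residual on the whole strip]} By Lemma \ref{lem:H}, on the real line
\[
e_y=F_y-\sum_{j=0}^Jp_j\,\E[H_jM_DF_y].
\]
By Lemma \ref{lem:cont}, this formula extends $e_y$ holomorphically to $\mathbb S$, with
\begin{equation}\label{eq:outer}
\|e_y/\varpi\|_{\pi/2}\leq Ce^{2\Lambda}\sum_{j=0}^J\frac{(CT)^j}{j!}\leq Ce^{2\Lambda}\,\delta_1^{-J}e^{C\delta_1T}\leq Ce^{2\Lambda+T/32}.
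\end{equation}
The last step holds for small $\delta_1$, because $\delta_1\log(1/\delta_1)+C\delta_1\to0$.

\textit{[The residual on the inner strip]} Apply \eqref{eq:piz} to $L^jF_y$, with the remainder of order $J+1-j$ and with $r=D$. Take expectations, multiply by $p_j$, and sum over $j\leq J$. Since $mP=1+O(\ell^{J+1})$, the terms in $LF_y,\dots,L^JF_y$ cancel, leaving
\[
e_y=-\sum_{j=0}^Jp_j\,\E\int_0^DM_sL^{J+1}F_y\;\pi_{J+1-j,D}(ds).
\]
This identity holds on the real line and extends to $|\im\phi|<\pi/4$ by Lemma \ref{lem:cont}. That lemma, together with \eqref{eq:aj}, \eqref{eq:Lj}, \eqref{eq:F} and Lemma \ref{lem:P}, gives
\begin{align}
\|e_y/\varpi\|_{\pi/4}&\leq Ce^{2\Lambda}\bigl(C(J+1)^2\bigr)^{J+1}\sum_{j=0}^J\frac{(C/T)^{J+1}}{j!\,(J+1-j)!}\notag\\
&\leq Ce^{2\Lambda}\Bigl(\frac{C(J+1)}T\Bigr)^{J+1}\leq Ce^{2\Lambda-\delta_1T},\label{eq:inner}
\end{align}
again for small $\delta_1$.

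\textit{[Nonnegativity]} By Hoeffding's inequality, the points in the definition of $\U$ with imaginary part at least $\pi/4$ in modulus have total weight at most $2e^{-k/8}\leq Ce^{-T/16}$. Use \eqref{eq:outer} at these points and \eqref{eq:inner} at the others. For almost every $(a,y)$,
\[
|\U(e_y/\varpi)(a)|\leq Ce^{2\Lambda}\bigl(e^{-\delta_1T}+e^{-T/32}\bigr)\omega(y-a)\leq Ce^{-3\delta_1T/4}\,\omega(y-a).
\]
By \eqref{eq:q}, this is at most $\frac23\varepsilon q(y-a)$ for large $T$. The quantity $\U(e_y/\varpi)(a)$ is real, because $e_y/\varpi$ is real on the real line and the points come in conjugate pairs. Since $\hat\varpi\leq\frac32$ and $\bar\gamma$ has a density, \eqref{eq:first} shows that almost surely, for almost every $y$,
\begin{equation}\label{eq:Kbd}
0\leq K(y)\leq\tfrac32q(y-\hat\phi)+2\varepsilon q(y-\bar\gamma).
\end{equation}

\textit{[Total mass]} We have $\int F_y\,dy=1-\varepsilon$. As $L$ annihilates constants and $p_0=1$, also $\int P(L)F_y\,dy=1-\varepsilon$. Hence $\int e_y(\phi)\,dy=0$ for real $\phi$, and by analyticity on all of $\mathbb S$. By \eqref{eq:outer} and dominated convergence, $\int\U(e_y/\varpi)(a)\,dy=0$ for almost every $a$. So $\int K(y)\,dy=1$ almost surely, and $K$ is a probability density.

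\textit{[Properties (i)--(iii)]} By Lemma \ref{lem:U} and the independence of $\hat\varpi$ and $\bar\gamma$, the second term of \eqref{eq:K} has mean $e_y(\phi_\rho)$. With \eqref{eq:av}, this gives
\[
\E K(y)=\bigl[F_y(\phi_\rho)-e_y(\phi_\rho)\bigr]+e_y(\phi_\rho)+\varepsilon g^\circ(y-\phi_\rho)=g(y-\phi_\rho).
\]
Independence between $\hat\phi$ and $\bar\gamma$ is not needed here. A draw from $K$ thus has error distributed as $\xi+W/\Lambda$. The reflected sample is elliptical with correlation $-\rho$, so the reflected draw has error distributed as $-\xi-W/\Lambda$. Since $W$ is symmetric, (i) follows.

Part (ii) follows from (i) and Lemma \ref{lem:saddle}, because $\mathbb V(\hat\gamma)=\E\xi^2+\E W^2/(\delta T)^2$.

For (iii), note that reflection changes $\hat\phi$ to $-\hat\phi$. In both cases, \eqref{eq:Kbd} bounds the mean squared distance from $\hat\phi$ by
\[
\bigl(\tfrac32+2\varepsilon\bigr)\frac{\E W^2}{\delta^2T^2}+4\varepsilon\bigl(\E(\xi^\circ)^2+\E D^2\bigr)=O(T^{-2}).\qquad\square
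\]

\noindent\textbf{Proof of Proposition \ref{prop:low}.}
We may assume that the error of $\tilde\gamma$ has a finite second moment, as otherwise the claims are trivial. Its mean is a constant. For the bounds on the mean squared error we subtract this constant, and denote the variance by $\mathcal V$.

Let $E$ be $E_1$ padded with zeros to size $n\times n$. The matrix $e^{\phi E}$ has determinant one, correlation $\tanh\phi$ and $\sigma_1=\sigma_2$. Consider independent observations with density proportional to $(1+x'e^{-\phi E}x)^{-(n+\nu)/2}$, where $0<\nu\leq1$. Put $z=e^{-\phi E/2}x$ and $s_\phi(x)=z_1z_2/|z|^2$. The score for $\phi$ is
\[
(n+\nu)\,s_\phi(x)\,\frac{|z|^2}{1+|z|^2},
\]
which is uniformly bounded. Differentiating $\E_{\phi,\nu}\tilde\gamma=\phi$ shows that $\tilde\gamma$ has covariance one with the sum of the scores. As $\nu\to0$, we have $|z|\to\infty$ in probability, while $\mathcal V$ stays fixed. Hence $\E_{\phi,\nu}[(\tilde\gamma-\phi)\sum_ts_\phi(x_t)]\to1/n$. The variable $s_\phi$ has mean zero and variance $1/(n(n+2))$. Therefore
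\begin{equation}\label{eq:res}
\lim_{\nu\to0}\E_{\phi,\nu}\Gamma_\phi^2=\mathcal V-\frac{v_n}T,\qquad\text{where}\quad
\Gamma_\phi=\tilde\gamma-\phi-\frac{n+2}T\sum_ts_\phi(x_t).
\end{equation}
This proves that $\mathcal V\geq v_n/T$.

Put $\tau=T^{-1/2}$. The difference
\[
T(\Gamma_0-\Gamma_\tau)=T\tau+\frac{n+2}{\sqrt T}\sum_t\frac{s_\tau(x_t)-s_0(x_t)}\tau
\]
depends neither on $\tilde\gamma$ nor on the radii. The summands are bounded. As functions of $u=x/|x|$, they converge uniformly to $2u_1^2u_2^2-\frac12(u_1^2+u_2^2)$, which is not constant. Under $\phi=0$, the centered difference thus has a nondegenerate normal limit. So there is $c>0$ such that $\Pb_{0,\nu}(|\Gamma_0-\Gamma_\tau|\geq2c/T)\geq\frac12$ for all $\nu$ and all large $T$. At least one of the events $\{|\Gamma_0|\geq c/T\}$ and $\{|\Gamma_\tau|\geq c/T\}$ then has $\Pb_{0,\nu}$-probability at least $\frac14$.

Since the score is bounded, $\E_{\tau,\nu}(d\Pb_{0,\nu}/d\Pb_{\tau,\nu})^2\leq(1+C\tau^2)^T\leq C$. By the Cauchy--Schwarz inequality, $\Pb_{\tau,\nu}(\mathcal A)\geq\Pb_{0,\nu}(\mathcal A)^2/C$ for every event $\mathcal A$. It follows that
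\[
\max\bigl(\E_{0,\nu}\Gamma_0^2,\;\E_{\tau,\nu}\Gamma_\tau^2\bigr)\geq c/T^2 .
\]
Letting $\nu\to0$ and using \eqref{eq:res} gives $\mathcal V\geq v_n/T+c/T^2$.

For the last bound, \eqref{eq:rep} and dominated convergence show that the bias of $\hat\phi$ tends to $\pm\E\xi$ as $\rho\to\pm1$. The bias of $\tilde\gamma$ is constant, so
\[
\sup_\rho|\E(\tilde\gamma-\hat\phi)|\geq\E\xi=2\,\E\log\cosh(D/2).
\]
This is at least $c/T$, because $D\geq|\xi|$ and $\sqrt T\xi$ has a nondegenerate limit. For $n=2$, the whole proof can be carried out with samples satisfying $\sigma_1=\sigma_2$. $\square$

\end{document}
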